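# Sharp efficiency bounds for the multilevel algebraic error estimator in the contact problem between two membranes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive inexact semismooth Newton method of Dabaghi, Martin, and Vohralík controls its linear solver through a guaranteed algebraic error estimator, built from the multilevel flux reconstruction of Papež, Rüde, Vohralík, and Wohlmuth. We determine the worst-case effectivity of this estimator in two dimensions. For every coarse triangulation and every fixed polynomial degree $p\ge1$, it is of exact order $2^{J/2}\simeq h^{-1/2}$ after $J$ uniform refinements. For $p=1$, the total estimator can lose the same factor, and the algebraic stopping criterion can be too strict by this factor. The loss also occurs with a standard solver. On a uniform mesh of the square, with an unloaded first membrane and a constant initial vector that does not match the boundary value, the $i$-th conjugate gradient iterate of the first Newton step has effectivity at least of order $(ih)^{-1/2}$ for $1\le i\le ch^{-1/3}$. Finally, for equispaced Lagrange nodes, every flux reconstruction of the residual representer used in the method has a worst-case effectivity that grows at least exponentially in $p$.

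**Keywords:** contact problem, a posteriori error estimate, algebraic error, multilevel flux reconstruction, efficiency, stopping criterion

## 1 Introduction

Consider a finite element system solved inexactly. Let $e$ be the algebraic error and let $r$ be a piecewise polynomial that represents the residual, so that $(r,v_h)=(\nabla e,\nabla v_h)$ for all discrete test functions $v_h$. The Green formula gives

$$\|\nabla e\|\le\|\boldsymbol\sigma\|\qquad\text{for every }\boldsymbol\sigma\in\mathbf H(\mathrm{div},\Omega)\text{ with }\nabla\cdot\boldsymbol\sigma=r. \tag{1}$$

Papež, Rüde, Vohralík, and Wohlmuth [8] construct such a field $\boldsymbol\sigma(e)$ from one coarse solve and from patchwise problems on a hierarchy of $J$ refined meshes. The purpose of this paper is to find the size of the worst-case effectivity index

$$C_{\rm eff}(J,p):=\max_{e\ne0}\frac{\|\boldsymbol\sigma(e)\|}{\|\nabla e\|}. \tag{2}$$

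Our motivation is the work of Dabaghi, Martin, and Vohralík [2] on two membranes in contact over a polygon $\Omega\subset\mathbb R^2$:

$$\begin{cases}-\mu_1\Delta u_1-\lambda=f_1,\qquad-\mu_2\Delta u_2+\lambda=f_2&\text{in }\Omega,\\ u_1-u_2\ge0,\quad\lambda\ge0,\quad(u_1-u_2)\lambda=0&\text{in }\Omega,\\ u_1=g,\qquad u_2=0&\text{on }\partial\Omega,\end{cases} \tag{3}$$

with positive constants $\mu_1,\mu_2,g$ and with $f_1,f_2\in L^2(\Omega)$. They bound the error at every iterate of an inexact semismooth Newton method, using $\boldsymbol\sigma(e)$ for the algebraic component. Their efficiency result [2, Theorem 7.2] covers only iterates that satisfy stopping criteria expressed through this same estimator. The quantity (2) decides how good the bound is at other iterates, and how much accuracy the criteria really demand.

A posteriori control of algebraic errors goes back at least to Becker, Johnson, and Rannacher [1]. Flux-based bounds were developed by Jiránek, Strakoš, and Vohralík [5], Ern and Vohralík [3], and Papež, Strakoš, and Vohralík [9]. Cheaper variants of [8], which we do not study, are given in [10]. The role of stopping criteria in the cost of adaptive algorithms is analyzed by Haberl *et al.* [4]. The experiments in [2, 8] report effectivity indices close to one. To our knowledge, the available efficiency results either assume a stopping criterion or do not identify the sharp dependence on $J$ and $p$, and no lower bound on (2) that grows with either parameter was known.

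We prove that, for every coarse mesh and every fixed $p$,

$$c\,2^{J/2}\le C_{\rm eff}(J,p)\le C\,2^{J/2}. \tag{4}$$

The reconstruction splits the residual by $L^2$ projections onto discontinuous spaces. Such splittings are known to characterize $H^{-s}$ only for $s<1/2$; see Oswald [7] for the limiting case. This suggests that the individual levels can be too large. It gives no lower bound for (2), since the levels are added before the norm is taken, and in one dimension the excess does cancel, up to an additive constant in the flux. Our main step excludes cancellation on every planar mesh, without computing any local solution.

The paper is arranged as follows. Section 2 recalls the discretization and the estimators. Section 3 studies the reconstruction of residuals concentrated at a point or on the boundary, and Section 4 proves (4). Section 5 gives the consequences for the method of [2], including the conjugate gradient example. Section 6 treats the polynomial degree, and Section 7 concludes.

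## 2 Finite element discretization and flux reconstructions

Let $\mathcal T_0$ be a conforming triangulation of the bounded Lipschitz polygon $\Omega$. The mesh $\mathcal T_j$ arises from $\mathcal T_{j-1}$ by joining the edge midpoints in each triangle. It has mesh size $h_j=2^{-j}h_0$, vertex set $\mathcal V_j$, hat functions $\psi_j^a$, and vertex patches $\omega_j^a$. We set $\mathcal T_h=\mathcal T_J$ and $h=h_J$.

The space $\mathbb P_p(\mathcal T_j)$ consists of discontinuous piecewise polynomials of degree at most $p$. We denote by $\Pi_j$ the $L^2$ projection onto it, with the convention $\Pi_0:=0$. Unmarked norms and scalar products are those of $L^2(\Omega)$. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$ depend only on $\mathcal T_0$, $p$, $\mu_1$, and $\mu_2$.

### 2.1 The residual representer

Let $X_{0h}^p\subset H_0^1(\Omega)$ be the Lagrange space of degree $p\ge1$ on $\mathcal T_h$. Its basis functions $\psi_l$ belong to the interior nodes $x_l$, and $N_l$ is the number of triangles containing $x_l$. Let $\mathbb P_p^0(K)$ be the span of the restrictions $\psi_l|_K$, with $L^2(K)$ projection $\Pi_K^0$.

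For $e\in X_{0h}^p$, the representer $r(e)$ of [2, Section 3.2] is defined by

$$r(e)|_K\in\mathbb P_p^0(K),\qquad(r(e),\psi_l)_K=N_l^{-1}(\nabla e,\nabla\psi_l)\quad\text{for all interior nodes }x_l\in K.$$

Introduce the averaging operator $\mathcal I:L^2(\Omega)\to X_{0h}^p$ by

$$(\mathcal Iv)(x_l):=N_l^{-1}\sum_{K\ni x_l}(\Pi_K^0v)(x_l).$$

Expanding $\Pi_K^0v$ in the Lagrange basis gives

$$(r(e),v)=(\nabla e,\nabla\mathcal Iv)\qquad\forall v\in L^2(\Omega). \tag{5}$$

Let $\omega_K$ be the union of the closed triangles of $\mathcal T_h$ that touch $K$. By scaling,

$$\|\mathcal Iv\|_{L^\infty(K)}+h\|\nabla\mathcal Iv\|_{L^\infty(K)}\lesssim\|v\|_{L^\infty(\omega_K)}. \tag{6}$$

If $\omega_K$ does not meet $\partial\Omega$, then $\mathcal I$ reproduces constants on $K$. If also $v$ is smooth on $\omega_K$, it follows that

$$h^{-1}\|\mathcal Iv-v\|_{L^\infty(K)}+\|\nabla\mathcal Iv\|_{L^\infty(K)}\lesssim\|\nabla v\|_{L^\infty(\omega_K)}. \tag{7}$$

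**Lemma 2.1.** *For $1\le j\le J$ and $q\in\mathbb P_{p+1}(\mathcal T_j)$,*

$$\|\nabla\mathcal Iq\|\lesssim(hh_j)^{-1/2}\|q\|,\qquad\|\nabla\mathcal Iq\|_{L^1(\Omega)}\lesssim h_j^{-1}\|q\|.$$

*Proof.* For $T\in\mathcal T_j$, let $m_T$ be the $L^2$ norm of $q$ on the triangles of $\mathcal T_j$ touching $T$. The fine triangles $K\subset T$ for which $\omega_K$ meets $\partial T$ cover an area $\lesssim hh_j$. On them, (6) and an inverse inequality give $|\nabla\mathcal Iq|\lesssim(hh_j)^{-1}m_T$. On the rest of $T$, (7) gives $|\nabla\mathcal Iq|\lesssim h_j^{-2}m_T$. Hence

$$\|\nabla\mathcal Iq\|_T^2\lesssim(hh_j)^{-1}m_T^2,\qquad\|\nabla\mathcal Iq\|_{L^1(T)}\lesssim m_T.$$

We conclude by summing over the $O(h_j^{-2})$ triangles $T$. □

### 2.2 The multilevel reconstruction

We write [2, Definition 4.5] for an arbitrary linear functional $\ell$ on $\bigcup_j\mathbb P_{p+1}(\mathcal T_j)$. Let $\rho_0$ be continuous, piecewise affine on $\mathcal T_0$, and zero on $\partial\Omega$, with $(\nabla\rho_0,\nabla v)=\ell(v)$ for all $v$ of the same kind. For $a\in\mathcal V_{j-1}$, define $g_j^a\in\mathbb P_p(\mathcal T_j)$ by requiring, for all $q\in\mathbb P_p(\mathcal T_j)$,

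$$\begin{aligned}(g_1^a,q)&=\ell(\psi_0^aq)-(\nabla\rho_0\cdot\nabla\psi_0^a,q),\\(g_j^a,q)&=\ell\big(\psi_{j-1}^a(q-\Pi_{j-1}q)\big),\qquad j\ge2.\end{aligned} \tag{8}$$

This function is supported in $\omega_{j-1}^a$ and has mean zero when $a$ is interior.

Let $\mathbf{RT}_p(K)=[\mathbb P_p(K)]^2+x\,\mathbb P_p(K)$. Let $\mathbf V_j^a$ consist of the fields in $\mathbf H(\mathrm{div},\omega_{j-1}^a)$ that are piecewise $\mathbf{RT}_p$ on $\mathcal T_j$ and have zero normal trace on $\partial\omega_{j-1}^a$. For $a\in\partial\Omega$, the normal trace is left free on $\partial\Omega$. Let $\boldsymbol\sigma_j^a$ be the field of least $L^2$ norm in $\mathbf V_j^a$ with divergence $g_j^a$, extended by zero. Then

$$\boldsymbol\sigma_j[\ell]:=\sum_{a\in\mathcal V_{j-1}}\boldsymbol\sigma_j^a,\qquad\boldsymbol\sigma(e):=\sum_{j=1}^J\boldsymbol\sigma_j[(r(e),\cdot)].$$

Boundary vertices are included, as is needed for $\nabla\cdot\boldsymbol\sigma(e)=r(e)$.

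For a triangle $K$, let $B(K)$ be the space of functions in $H_0^1(K)$ that are polynomials of degree at most $p+1$ on each of its four children. For $K\in\mathcal T_{j-1}$ and $w\in B(K)$, the field $\mathbf{curl}\,w=(\partial_2w,-\partial_1w)$ is divergence-free and lies in $\mathbf V_j^a$ for each vertex $a$ of $K$. Minimality therefore gives

$$(\boldsymbol\sigma_j[\ell],\mathbf{curl}\,w)=0\qquad\forall K\in\mathcal T_{j-1},\ \forall w\in B(K). \tag{9}$$

### 2.3 Estimators for the contact problem

An iterate $(u_{1h},u_{2h},\lambda_h)$ of the method of [2] leaves a residual in each of the two discrete equilibrium equations. Write these residuals as $v_h\mapsto\mu_\alpha(\nabla e_\alpha,\nabla v_h)$ with $e_\alpha\in X_{0h}^p$. The algebraic fluxes are $\boldsymbol\sigma_{\alpha,\rm alg}=\mu_\alpha\boldsymbol\sigma(e_\alpha)$. With the energy norm $|||\boldsymbol v|||^2=\sum_\alpha\mu_\alpha\|\nabla v_\alpha\|^2$, set

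$$\varepsilon_{\rm alg}:=|||(e_1,e_2)|||,\qquad\eta_{\rm alg}^2:=\sum_{\alpha=1}^2\mu_\alpha\|\boldsymbol\sigma(e_\alpha)\|^2.$$

Thus $\varepsilon_{\rm alg}$ is the dual norm of the residual. It equals the algebraic error of the displacements when $\lambda_h$ is the exact multiplier of the linearized system. This is the case in both examples of Section 5.

For $p=1$, the total, discretization, and linearization estimators of [2, Theorems 5.1 and 5.4, Corollary 5.6] satisfy

$$|||\boldsymbol u-\boldsymbol u_h|||\le\eta\le\eta_{\rm disc}+\eta_{\rm lin}+\eta_{\rm alg},\qquad\|\lambda-\lambda_h\|_{H^{-1}(\Omega)}\lesssim\eta. \tag{10}$$

The linear solver is stopped when

$$\eta_{\rm alg}\le\gamma_{\rm alg}\max\{\eta_{\rm disc},\eta_{\rm lin}\}. \tag{11}$$

We use the following facts about the definitions in [2].

- **(E1)** There holds $\eta^2\ge\sum_\alpha\mu_\alpha^{-1}\|\mu_\alpha\nabla u_{\alpha h}+\boldsymbol\sigma_{\alpha,\rm disc}+\boldsymbol\sigma_{\alpha,\rm alg}\|^2$.
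- **(E2)** The estimator $\eta_{\rm disc}$ consists of the same flux terms without $\boldsymbol\sigma_{\alpha,\rm alg}$, of data oscillation, and of a contact term depending only on $u_{1h}-u_{2h}$ and $\lambda_h$. With the potential reconstruction [2, (61)], $\eta_{\rm lin}=0$ if $u_{1h}\ge u_{2h}$ and $\lambda_h\ge0$.
- **(E3)** Adding $v\in X_{0h}^1$ to $u_{\alpha h}$, with $\lambda_h$ fixed, changes $\boldsymbol\sigma_{\alpha,\rm disc}$ by a field of norm $\lesssim\|\nabla v\|$.

For (E3), linearity and scaling of the patch problems [2, Definition 4.4] give the bound $\|\nabla v\|+h\|r(v)\|$. Identity (5) and Lemma 2.1 with $j=J$ give $h\|r(v)\|\lesssim\|\nabla v\|$.

## 3 Flux reconstruction of concentrated residuals

We say that $\ell$ is *carried by* a closed set $F$ if $\ell(q)=0$ whenever $q$ vanishes near $F$. For $j\ge2$, the field $\boldsymbol\sigma_j[\ell]$ is then supported in the patches that touch $F$. Hence

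$$\boldsymbol\sigma_\infty[\ell]:=\sum_{j\ge1}\boldsymbol\sigma_j[\ell]$$

is a locally finite sum on $\Omega\setminus F$. We consider two functionals that vanish on all continuous functions with zero boundary values, and show that their reconstructed fluxes are nevertheless nonzero.

### 3.1 An obstruction on one triangle

**Lemma 3.1.** *Let $K$ be a triangle and $G$ one of its vertices or edges. Let $\boldsymbol\rho\in\mathbf{RT}_p(K)$, $p\ge1$. Suppose that, for some $\kappa\ne0$ and all $q\in\mathbb P_p(K)$, the number $(\nabla\cdot\boldsymbol\rho,q)_K$ is $\kappa$ times the mean of $q$ over $G$. Then $\boldsymbol\rho$ is not orthogonal to $\mathbf{curl}\,B(K)$.*

**Remark 3.2.** Detecting a polynomial by bubble functions on a refined element is a standard device; see [6]. Here the refinement has no interior vertex, and we use central symmetry in its place.

*Proof of Lemma 3.1.* Let $t\ge0$ be an affine function on $K$ that vanishes exactly on $G$. The mean of $q\in\mathbb P_p(K)$ over a level set of $t$ is a polynomial in $t$ of degree at most $p$. Therefore the Riesz representer of the mean over $G$ depends only on $t$, and $\nabla\cdot\boldsymbol\rho=k(t)$ with $k\ne0$. The degree of $k$ is exactly $p$, since otherwise $q=t\,k(t)$ would give $\int_Kt\,k(t)^2=0$.

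Place the origin on $G$, so that $t$ is linear. Write $\boldsymbol\rho=\boldsymbol v+x\,s$ with $\boldsymbol v\in[\mathbb P_p]^2$ and $s$ homogeneous of degree $p$. The leading part of $\nabla\cdot\boldsymbol\rho$ is $(p+2)s$, so $s$ is a nonzero multiple of $t^p$. The part of degree $p$ of

$$z:=\partial_1\rho_2-\partial_2\rho_1\in\mathbb P_p(K)$$

is $x_2\partial_1s-x_1\partial_2s$. It is nonzero because $t^p$ is not rotation invariant. Thus $z$ is not constant.

Suppose now that $\boldsymbol\rho\perp\mathbf{curl}\,B(K)$. Integration by parts gives $z\perp B(K)$. The middle child of $K$ and the $i$-th corner child form a parallelogram, whose center $m_i$ is the midpoint of their common edge. The piecewise quadratic bubble $b_i\ge0$ of this edge is supported in the parallelogram and is invariant under $x\mapsto2m_i-x$. Since $b_i\mathbb P_{p-1}\subset B(K)$, the polynomial

$$z(x)-(-1)^pz(2m_i-x)$$

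is orthogonal to $\mathbb P_{p-1}$ for the weight $b_i$. It also belongs to $\mathbb P_{p-1}$, so it vanishes.

Composing two of these reflections shows that $z$ is invariant under the translations by $2(m_1-m_2)$ and $2(m_1-m_3)$. These vectors are linearly independent. Hence $z$ is constant, a contradiction. □

### 3.2 Failure of cancellation between the levels

**Proposition 3.3.** *Let $\mathcal T_0$ and $p\ge1$ be arbitrary. Let $E$ be an edge of $\mathcal T_0$ with endpoint $a$, and let $\ell(q)$ be the value at $a$ of the jump of $q$ across $E$, the jump being the trace if $E\subset\partial\Omega$. Then $\boldsymbol\sigma_\infty[\ell]\ne0$.*

*Proof.* Take $a$ as the origin, and let $T\in\mathcal T_0$ contain $E$. We have $\rho_0=0$. All hat functions except that of $a$ vanish at $a$, so only the patch of $a$ contributes on each level.

For $j\ge2$, the map $x\mapsto x/2$ sends $\omega_{j-1}^a$, with its mesh and boundary conditions, onto $\omega_j^a$. By (8), $g_{j+1}^a(x)=4g_j^a(2x)$. Writing $\boldsymbol\sigma_j=\boldsymbol\sigma_j[\ell]$, we obtain

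$$\boldsymbol\sigma_{j+1}(x)=2\boldsymbol\sigma_j(2x),\qquad j\ge2.$$

Suppose that $\boldsymbol\sigma_\infty[\ell]=0$. On the triangle $K:=T/2\in\mathcal T_1$ we then have

$$\boldsymbol\sigma_1(x)+\boldsymbol\sigma_2(x)=-\sum_{j\ge3}\boldsymbol\sigma_j(x)=-2\sum_{j\ge2}\boldsymbol\sigma_j(2x)=2\boldsymbol\sigma_1(2x).$$

By (9) on $T$, the right-hand side is orthogonal to $\mathbf{curl}\,B(K)$. By (9) on $K$, so is $\boldsymbol\sigma_2$. Hence $\boldsymbol\sigma_1\perp\mathbf{curl}\,B(K)$. But $\boldsymbol\sigma_1|_K\in\mathbf{RT}_p(K)$, and (8) gives $(\nabla\cdot\boldsymbol\sigma_1,q)_K=\pm q(a)$ for $q\in\mathbb P_p(K)$. This contradicts Lemma 3.1. □

**Proposition 3.4.** *Let $\Omega=(0,1)^2$, and let $\mathcal T_0$ consist of squares of side $H\le1/3$ cut by parallel diagonals. For $\ell(q)=\int_{\partial\Omega}q$, there holds $\boldsymbol\sigma_\infty[\ell]\ne0$.*

*Proof.* Again $\rho_0=0$, and only boundary vertices contribute. Extend the meshes periodically to the upper half-plane. For $j\ge2$, let $\tilde{\boldsymbol\sigma}_j$ be the fields defined there by the integral over the horizontal axis. They have horizontal period $2^{1-j}H$ and satisfy $\tilde{\boldsymbol\sigma}_{j+1}(x)=\tilde{\boldsymbol\sigma}_j(2x)$. Thus $\boldsymbol\rho:=-\sum_{j\ge2}\tilde{\boldsymbol\sigma}_j$ has period $H/2$, and

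$$\boldsymbol\rho(2x)=\boldsymbol\rho(x)+\tilde{\boldsymbol\sigma}_2(x). \tag{12}$$

Let $T\in\mathcal T_0$ have the edge $[H,2H]\times\{0\}$. On $T$ we have $\boldsymbol\sigma_j[\ell]=\tilde{\boldsymbol\sigma}_j$ for all $j\ge2$. If $\boldsymbol\sigma_\infty[\ell]=0$, then $\boldsymbol\rho=\boldsymbol\sigma_1[\ell]$ on $T$, and so $\boldsymbol\rho\perp\mathbf{curl}\,B(T)$. By (12) and (9), $\boldsymbol\rho\perp\mathbf{curl}\,B(K)$ for $K:=T/2$.

The triangle $K+(H/2,0)$ is a child of $T$. By periodicity, $\boldsymbol\rho|_K$ therefore lies in $\mathbf{RT}_p(K)$, and its divergence represents the integral over the bottom edge of $K$. This contradicts Lemma 3.1. □

### 3.3 A duality argument

**Lemma 3.5.** *Let $\ell$ be carried by $F$, with $\boldsymbol\sigma_\infty[\ell]\ne0$. There exist $d>0$, $n\ge1$, a field $\boldsymbol\tau\in[L^2(\Omega)]^2$ vanishing within distance $2d$ of $F$, and $\zeta\in\mathbb P_{p+1}(\mathcal T_n)$ with $\ell(\zeta)\ne0$, such that*

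$$(\boldsymbol\sigma(e),\boldsymbol\tau)=(\nabla e,\nabla\mathcal I\zeta) \tag{13}$$

*for all $J\ge n$ and all $e\in X_{0h}^p$ for which $r(e)$ is supported within distance $d$ of $F$.*

*Proof.* Choose $d$ such that the restriction $\boldsymbol\tau$ of $\boldsymbol\sigma_\infty[\ell]$ to $\{\operatorname{dist}(\cdot,F)>2d\}$ is nonzero. Choose $n\ge1$ such that all patches of $\mathcal T_j$, $j\ge n$, have diameter less than $d$. If $\ell'$ is carried by the closed $d$-neighborhood of $F$, then $(\boldsymbol\sigma_j[\ell'],\boldsymbol\tau)=0$ for $j>n$.

The map $\ell'\mapsto\sum_{j\le n}(\boldsymbol\sigma_j[\ell'],\boldsymbol\tau)$ is linear and depends only on the restriction of $\ell'$ to the finite-dimensional space $\mathbb P_{p+1}(\mathcal T_n)$. It therefore equals $\ell'(\zeta)$ for some $\zeta$ in that space. The choice $\ell'=\ell$ gives $\ell(\zeta)=\|\boldsymbol\tau\|^2$. The choice $\ell'=(r(e),\cdot)$, together with (5), gives (13). □

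## 4 Efficiency with respect to the number of levels

Our first main result is the following.

**Theorem 4.1.** *For every $\mathcal T_0$ and every $p\ge1$, there are $c,C>0$ such that*

$$c\,2^{J/2}\le C_{\rm eff}(J,p)\le C\,2^{J/2}\qquad\forall J\ge2.$$

*Moreover, for large $J$ there are nonzero errors $e$ and a fixed set $D\subset\Omega$, at a distance from $\operatorname{supp}e$ bounded below independently of $J$, such that $\|\boldsymbol\sigma(e)\|_D\ge c\,2^{J/2}\|\nabla e\|$.*

**Remark 4.2.** The last assertion concerns the local indicators. They can exceed the global algebraic error by the full factor in a region where this error vanishes.

**Remark 4.3.** A loss of this order requires a concentrated gradient. The proof below, with the second estimate of Lemma 2.1 in place of the first, gives $\|\boldsymbol\sigma(e)\|\lesssim J\|\nabla e\|_{L^\infty(\Omega)}$. The theorem is thus compatible with good effectivity indices for well-spread errors and few levels.

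*Proof of Theorem 4.1. Upper bound.* Up to translation and dilation there are finitely many patch problems, so $\|\boldsymbol\sigma_j^a\|\lesssim h_j\|g_j^a\|$. Since the patches have bounded overlap, the flux of level $j$ has norm $\lesssim h_jG_j$, where $G_j^2:=\sum_a\|g_j^a\|^2$.

For $j\ge2$, (8) implies $\Pi_{j-1}g_j^a=0$. Hence $G_j^2=(r(e),q)$ with

$$q:=\sum_a\psi_{j-1}^ag_j^a\in\mathbb P_{p+1}(\mathcal T_j),\qquad\|q\|\lesssim G_j.$$

By (5) and Lemma 2.1, $G_j\lesssim(hh_j)^{-1/2}\|\nabla e\|$. For $j=1$ there is an additional term $\lesssim\|\nabla\rho_0\|$. It obeys the same bound, because $\|\nabla\rho_0\|^2=(r(e),\rho_0)$ and $\rho_0\in\mathbb P_{p+1}(\mathcal T_1)$. Therefore

$$\|\boldsymbol\sigma(e)\|\lesssim\sum_{j=1}^J2^{(J-j)/2}\|\nabla e\|\lesssim2^{J/2}\|\nabla e\|.$$

*Lower bound.* Since $C_{\rm eff}\ge1$ by (1), it suffices to consider large $J$. Take any edge $E$ of $\mathcal T_0$ with endpoint $a$, and apply Lemma 3.5 to the functional of Proposition 3.3, with $F=\{a\}$.

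The jump of $\zeta$ across $E$ is nonzero at $a$. We can therefore fix a disc $U$ centered on $E$ with three properties:

- it lies within distance $d/2$ of $a$;
- its closure meets only one edge of $\mathcal T_n$;
- the jump of $\zeta$ is bounded away from zero on $E\cap U$.

Let $\chi\ge0$ be smooth, supported in $U$, and equal to $1$ on the concentric disc of half the radius. Set

$$e:=\mathcal I(\chi\zeta).$$

Applying (6) to $(\chi-\chi(x))\zeta$ gives $|\nabla e(x)-\chi(x)\nabla\mathcal I\zeta(x)|\lesssim1$ for almost every $x$. Since $\zeta$ is fixed, Lemma 2.1 yields

$$\|\nabla e\|\lesssim h^{-1/2},\qquad(\nabla e,\nabla\mathcal I\zeta)\ge\int_\Omega\chi|\nabla\mathcal I\zeta|^2-C.$$

By (7), $\mathcal I\zeta=\zeta+O(h)$ at the points of $U\cap\Omega$ at distance at least $Ch$ from $E$. The function $\mathcal I\zeta$ is continuous, and it vanishes on $E$ if $E\subset\partial\Omega$. It therefore changes by at least a fixed amount along segments of length $O(h)$ normal to $E$, over a fixed portion of $E$ where $\chi=1$. The Cauchy–Schwarz inequality on these segments gives $\int_\Omega\chi|\nabla\mathcal I\zeta|^2\gtrsim h^{-1}$.

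For large $J$, (13) applies to $e$. With $D:=\{x\in\Omega:|x-a|>2d\}$, we obtain

$$\|\boldsymbol\sigma(e)\|_D\,\|\boldsymbol\tau\|\ge(\nabla e,\nabla\mathcal I\zeta)\gtrsim h^{-1}\gtrsim h^{-1/2}\|\nabla e\|.\qquad\square$$

## 5 Consequences for the adaptive inexact semismooth Newton method

In this section $p=1$, as in Algorithm 1 of [2]. An iterate is a vector $\boldsymbol X=(X_1,X_2,X_3)$ of the interior nodal values of $u_{1h}-g$, $u_{2h}$, and $\lambda_h$. The Newton-min system at $\boldsymbol X$ consists of the two equilibrium equations and one condition per vertex. It sets the gap to zero where the current iterate has $u_{1h}-u_{2h}\le\lambda_h$, and the multiplier to zero elsewhere.

### 5.1 The stopping criterion and the total estimator

**Corollary 5.1.** *Let $J\ge2$, and let $\boldsymbol X_h$ be the exact discrete solution for arbitrary data. Assume that the value $\eta_h$ of $\eta_{\rm disc}$ at $\boldsymbol X_h$ is positive.*

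*(i) Every iterate with $\varepsilon_{\rm alg}\le c\,\gamma_{\rm alg}2^{-J/2}\max\{\eta_{\rm disc},\eta_{\rm lin}\}$ satisfies (11).*

*(ii) There are vectors $\boldsymbol X^\vartheta$, $0<\vartheta\le1$, whose Newton-min system has the solution $\boldsymbol X_h$, and for which*

$$\varepsilon_{\rm alg}=\vartheta\eta_h,\qquad\eta_{\rm lin}=0,\qquad|\eta_{\rm disc}-\eta_h|\lesssim\vartheta\eta_h,\qquad\eta_{\rm alg}\gtrsim2^{J/2}\vartheta\eta_h.$$

*In particular, (11) rejects $\boldsymbol X^\vartheta$ whenever $\vartheta>C\gamma_{\rm alg}2^{-J/2}$.*

*(iii) For $\vartheta=1$ and large $J$, the total estimator satisfies*

$$\eta\gtrsim2^{J/2}\big(|||\boldsymbol u-\boldsymbol u_h^\vartheta|||+\|\lambda-\lambda_h\|_{H^{-1}(\Omega)}\big).$$

*Proof.* Part (i) is the upper bound of Theorem 4.1.

For (ii), take a maximizer $e$ in (2), scaled so that $|||(e,e)|||=\eta_h$. Define $\boldsymbol X^\vartheta$ by subtracting $\vartheta e$ from both displacements of $\boldsymbol X_h$. The gap and the multiplier are unchanged, so the Newton-min system is that of $\boldsymbol X_h$, and $e_1=e_2=\vartheta e$. The estimates follow from (E2), (E3), and Theorem 4.1.

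For (iii), (E1) and (E2) give $\eta\ge\eta_{\rm alg}-\eta_{\rm disc}\gtrsim2^{J/2}\eta_h$. Both errors are $\lesssim\eta_h$, by (10) at $\boldsymbol X_h$ and the triangle inequality. □

**Remark 5.2.** Start from $\boldsymbol X^\vartheta$ with $\vartheta=1$, and use a damped exact solver that multiplies the error by a fixed $\theta\in(0,1)$ in each step. The algebraic error falls below $\gamma_{\rm alg}\eta_h$ after a number of steps independent of $J$. Criterion (11) requires at least $J\log2/(2|\log\theta|)-O(1)$ steps.

### 5.2 Conjugate gradient iterates

The errors above were chosen to be unfavorable. Our second main result shows that a standard solver also produces the loss.

Take $\Omega$ and $\mathcal T_0$ as in Proposition 3.4, and let $h$ now denote the side of the fine squares. The stiffness matrix $\mathbb S$ is the five-point matrix. Let $f_1=0$, let $f_2\in L^2(\Omega)$ be arbitrary, and start from

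$$\boldsymbol X^0=(\xi\mathbf 1,0,0),\qquad\xi>0,$$

where $\mathbf 1$ is the vector of ones. The choice $\xi=g$ gives the initial vector written in [2, Section 8]. The first Newton-min system reads

$$X_3=0,\qquad\mu_1\mathbb SX_1=0,\qquad\mu_2\mathbb SX_2=F_2,$$

where $F_2$ is the load vector of $f_2$.

**Theorem 5.3.** *Keep $X_3=0$ and apply $i$ steps of the unpreconditioned conjugate gradient method to each of the other two equations, starting from $\boldsymbol X^0$. There is $c>0$, depending on $\mathcal T_0$, $\xi$, and the data, such that for $1\le i\le ch^{-1/3}$ the resulting iterate satisfies*

$$\eta_{\rm alg}\ge c\,(ih)^{-1/2}\varepsilon_{\rm alg},\qquad\eta\ge c\,(ih)^{-1/2}|||\boldsymbol u-\boldsymbol u_h|||.$$

*Proof.* Here constants may also depend on $\xi$ and the data. Let $x$ be the iterate for $X_1$, identified with its finite element function. Set $R:=\mathbb Sx$ and $M:=\|\nabla x\|$, so that the Euclidean norm of $R$ is $\lesssim M$.

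Let $\mathcal K:=\operatorname{span}\{\mathbb S\mathbf 1,\dots,\mathbb S^i\mathbf 1\}$. The iterate satisfies $x\in\xi\mathbf 1+\mathcal K$ and $R\perp\mathcal K$. Hence

$$\mathbf 1\cdot R=M^2/\xi,\qquad(\mathbb S\mathbf 1)\cdot R=0. \tag{14}$$

Moreover, $x=\xi$ at all nodes more than $i$ grid steps from $\partial\Omega$. Along $\gtrsim h^{-1}$ grid lines, $x$ thus passes from $0$ to $\xi$ within $i+1$ steps. This gives

$$M\gtrsim(ih)^{-1/2}. \tag{15}$$

Let $Z$ be the set of nodes within $i+1$ steps of two sides of the square. It has $O(i^2)$ elements, so $\sum_{a\in Z}|R_a|\lesssim iM$. For $1\le m\le i+1$, let $L_m$ be the set of nodes outside $Z$ at distance $mh$ from $\partial\Omega$. These sets all have the same cardinality $N=4/h+O(i)$.

By the locality and the symmetries of the stencil, $R$ has a constant value $\varrho_m$ on $L_m$ and vanishes outside $Z\cup\bigcup_mL_m$. Also $N\sum_m\varrho_m^2\lesssim M^2$, so $\sum_m|\varrho_m|\lesssim M$. Outside $Z$, the vector $\mathbb S\mathbf 1$ is the indicator of $L_1$. Thus (14) yields

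$$N\varrho_1=O(iM),\qquad N\sum_{m\ge2}\varrho_m=M^2/\xi+O(iM). \tag{16}$$

Take $\boldsymbol\tau$ and $\zeta$ from Lemma 3.5 for $\ell(q)=\int_{\partial\Omega}q$, which is permitted by Proposition 3.4. If $c$ is small, then $ih$ is small and (13) applies to $x$.

For $a\in L_m$ with $m\ge2$, the functional $v\mapsto(\mathcal Iv)(a)$ reproduces constants. Let $a'$ be the point of $\partial\Omega$ nearest to $a$. Then $(\mathcal I\zeta)(a)=\zeta(a')+O(ih)$, except at $O(i)$ nodes of $L_m$ near the vertices of $\mathcal T_n$. All values of $\mathcal I\zeta$ are bounded. Comparing a Riemann sum with the integral, we find

$$\sum_{a\in L_m}(\mathcal I\zeta)(a)=\tfrac N4\,\ell(\zeta)+O(i),\qquad2\le m\le i+1.$$

Together with (13) and (16), this gives

$$(\boldsymbol\sigma(x),\boldsymbol\tau)=\sum_aR_a(\mathcal I\zeta)(a)=\frac{\ell(\zeta)}{4\xi}M^2+O(iM).$$

By (15), the first term dominates when $i^3h$ is small enough. Since $e_1=-x$,

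$$\eta_{\rm alg}\gtrsim\|\boldsymbol\sigma(x)\|\gtrsim M^2\gtrsim(ih)^{-1/2}M.$$

For the second membrane, the method decreases the energy norm of the error, so $\|\nabla e_2\|+\|\nabla u_{2h}\|\lesssim\|f_2\|$. As $M\gtrsim1$, both $\varepsilon_{\rm alg}$ and $|||\boldsymbol u-\boldsymbol u_h|||$ are $\lesssim M$.

Finally, $\boldsymbol\sigma_{1,\rm disc}$ vanishes when $x=0$, because $f_1=0$ and $\lambda_h=0$. By (E3), $\|\boldsymbol\sigma_{1,\rm disc}\|\lesssim M$. Then (E1) gives $\eta\ge\mu_1^{1/2}\|\boldsymbol\sigma(x)\|-CM$, and both claims follow after decreasing $c$. □

## 6 Efficiency with respect to the polynomial degree

The last result concerns the representer itself. It applies to every algebraic flux admitted by [2, Assumption 4.2], including the one of globally minimal norm.

**Theorem 6.1.** *Let the Lagrange nodes be equispaced, and let $\mathcal T_h$ have an interior edge. For every $\theta$ with $1<\theta<4/\exp(1)\approx1.47$, there is $c>0$, depending only on $\theta$ and the shape regularity, with the following property. For each $p\ge3$ there exists $e\in X_{0h}^p\setminus\{0\}$ such that*

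$$\|\boldsymbol\sigma\|\ge c\,\theta^p\|\nabla e\|\qquad\text{for all }\boldsymbol\sigma\in\mathbf H(\mathrm{div},\Omega)\text{ with }\nabla\cdot\boldsymbol\sigma=r(e).$$

*Proof.* In this proof, constants depend only on the shape regularity. Let $K,K'$ share the edge $E$. By scaling, assume $|E|=1$. Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates of $K$, with $\lambda_3=0$ on $E$. Using the Chebyshev polynomial $T_{p-2}$, set

$$q:=\lambda_1\lambda_2T_{p-2}(\lambda_1-\lambda_2)\in\mathbb P_p^0(K),\qquad b:=\lambda_1\lambda_2\lambda_3.$$

Define $s\in\mathbb P_p(K)$ by $(bs,w)_K=(q,w)_K$ for all $w\in\mathbb P_p(K)$. Let $v\in H_0^1(\Omega)$ be $bs$ extended by zero. Then $\Pi_K^0v=q$.

By Markov's inequality, $|s|\ge\frac12\|s\|_{L^\infty(K)}$ on a disc in $K$ of radius $cp^{-2}$. Since $|q|\le1$,

$$p^{-C}\|s\|_{L^\infty(K)}^2\lesssim(bs,s)_K=(q,s)_K\lesssim\|s\|_{L^\infty(K)}.$$

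A second use of Markov's inequality gives $\|\nabla v\|\lesssim p^C$.

Set $e:=\mathcal Iv$. On $K'$, this polynomial equals $q/2$ on $E$ and vanishes at all nodes off $E$. As a polynomial in the arclength along $E$, it has a leading coefficient of modulus $4^p/64$. Its restriction to any parallel line has the same leading coefficient. The first parallel row of nodes in $K'$ has $p$ nodes with spacing $1/p$, so on that line

$$|e|=\frac{4^p}{64}\prod_{m=0}^{p-1}\Big|t-\frac mp\Big|,$$

where $t$ is the arclength from the first node. At $t=1/(2p)$, this is at least

$$\frac{4^p(p-2)!}{256\,p^p}\ge\frac{(4/\exp(1))^p}{256\,p^2}.$$

Since $e$ vanishes at the vertices of $K'$, polynomial inverse inequalities yield $\|\nabla e\|\gtrsim p^{-C}(4/\exp(1))^p$.

If $\nabla\cdot\boldsymbol\sigma=r(e)$, then (5) gives

$$\|\nabla e\|^2=(r(e),v)=-(\boldsymbol\sigma,\nabla v)\le\|\boldsymbol\sigma\|\,\|\nabla v\|.$$

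Hence $\|\boldsymbol\sigma\|/\|\nabla e\|\ge\|\nabla e\|/\|\nabla v\|\gtrsim p^{-C}(4/\exp(1))^p$, which proves the claim. □

## 7 Conclusions

On uniformly refined planar meshes, the multilevel algebraic estimator has a worst-case effectivity of exact order $h^{-1/2}$, for every coarse mesh and every fixed degree. The guaranteed bounds of [2], and their efficiency under the stopping criteria, are unaffected. However, for $p=1$ the total estimator is not uniformly efficient at general iterates, and in the worst case the criterion accepts an iterate only when its algebraic error is a factor of order $h^{1/2}$ below the intended tolerance. With equispaced nodes, robustness in $p$ cannot be obtained by improving the flux alone: the residual representer has to change.

We have not quantified the constants in the lower bounds, so we make no claim about the number of levels or the degree at which the losses become visible in computations. Tetrahedral and locally refined hierarchies remain open.
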